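# A Short Proof of the Soft Transfer Asymptotics for High-Dimensional Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In soft transfer learning, a target model is trained under a quadratic penalty that pulls it toward a model learned on a source task. Dhifallah and Lu showed that, for two perceptrons with Gaussian features, the resulting training and generalization errors converge to values determined by two scalar min-max problems. This paper gives a short proof of their theorem. One multiplier splits Gordon's auxiliary objective into a Moreau envelope and a quadratic form. An explicit test vector for each part then gives matching bounds on the training cost, so the auxiliary problem never has to be solved. The dependence on the source estimator is settled by rotational invariance.

## I. Introduction

A model trained on one task can guide the training of a model for a related task. Whether this helps depends on how similar the tasks are. Dhifallah and Lu [1] quantified the effect for a pair of perceptrons. Their main theorem gives the exact high-dimensional limits of the target errors for a general convex loss, and it underlies their study of the transition from negative to positive transfer.

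In this paper, we give a simpler proof of that theorem. It uses Gordon's comparison inequality and textbook facts from probability and convex analysis.

### A. Models and Learning Formulations

Each task $k\in\{s,t\}$, source or target, has a teacher vector $\xi_k\in\mathbb R^p$ and $n_k$ samples $(a_{k,i},y_{k,i})$. The labels are $y_{k,i}=\varphi(a_{k,i}^\top\xi_k)$, where $\varphi$ may be random. The loss is $\ell(y;x)=\widehat\ell(y-x)$ in regression and $\ell(y;x)=\widehat\ell(yx)$ in classification. Given $\lambda\ge0$ and a weighting matrix $\Sigma$, the two estimators are

$$\widehat w_s\in\operatorname*{argmin}_{w}\ \frac1p\sum_{i=1}^{n_s}\ell(y_{s,i};a_{s,i}^\top w)+\frac\lambda2\|w\|^2,\tag{1}$$

$$\widehat w_t\in\operatorname*{argmin}_{w}\ \frac1p\sum_{i=1}^{n_t}\ell(y_{t,i};a_{t,i}^\top w)+\frac\lambda2\|w\|^2+\frac12\|\Sigma(w-\widehat w_s)\|^2.\tag{2}$$

If (1) has several solutions, any one may be selected without reference to the target sample. The quantities of interest are

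$$\mathcal E_{\rm train}=\frac1p\sum_{i=1}^{n_t}\ell(y_{t,i};a_{t,i}^\top\widehat w_t)+\frac12\|\Sigma(\widehat w_t-\widehat w_s)\|^2,\qquad
\mathcal E_{\rm test}=\frac1{4^\upsilon}\,\mathbb E\Big[\big(\varphi(a^\top\xi_t)-\widehat\varphi(a^\top\widehat w_t)\big)^2\Big].$$

Here $\widehat\varphi$ is a fixed prediction function and the expectation is over a fresh sample. The exponent is $\upsilon=0$ in regression and $\upsilon=1$ in classification.

### B. Main Contributions

The proof is simplified in two ways.

*1) Test vectors in place of the auxiliary optimization.* The argument in [1] solves Gordon's auxiliary problem and then transfers the behavior of its optimizer to (2). This requires:

- a priori bounds on the primal and dual solutions;
- an interchange of a nonconvex minimization with a maximization;
- duality for the trust region subproblem;
- strict convexity and concavity of the limiting problem.

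Most of these steps rest on lemmas from [2] and [6]. We need none of them. Identity (12) below splits the auxiliary objective into two parts. The maximizer of the first part gives a lower bound on the training cost, and the minimizer of the second gives the matching upper bound.

*2) Symmetry in place of a further comparison.* The target problem depends on quadratic forms in $\widehat w_s$. In [1], the source asymptotics are quoted from the literature, and these forms are evaluated by another Gaussian comparison that fills the appendix. Here the source task is the special case $\Sigma=0$ of the same argument. The quadratic forms then follow from the rotational invariance of $(\xi_t,\widehat w_s)$.

### C. Related Work

The comparison inequality is due to Gordon [3]. The idea of applying it in both directions through convex duality is due to Stojnic [4] and to Thrampoulidis, Oymak and Hassibi [5]. Thrampoulidis, Abbasi and Hassibi [6] developed it into a theory of convex M-estimators based on expected Moreau envelopes.

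Our lower bound holds uniformly over the weight vector. In this it follows the bounds of Zhou, Koehler, Sur, Sutherland and Srebro [7], which are the closest in method. Mignacco et al. [8] likewise study the training cost at fixed overlaps. Rotational invariance has been used for transfer learning with the squared loss, for example in [9]. The final localization by convexity is a standard device [10].

Several later results cover related models. Loureiro et al. [11] treat general convex penalties by an auxiliary optimization that leads to six scalar parameters. Vilucchio et al. [12] match Gordon's lower bound by approximate message passing, for separable penalties and under a stability condition. Lyu, Guo and Liu [13] analyze two-stage robust regression with an isotropic penalty. None of these results is used below.

### D. Organization

Section II lists the assumptions and Section III states the theorem. Section IV contains the whole proof, and Section V concludes. The Appendix gives two examples that explain small corrections to the statement in [1].

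## II. Technical Assumptions

Throughout, $S$ and $H$ are independent standard Gaussian variables and $Y=\varphi(S)$. We write "whp" for "with probability tending to one as $p\to\infty$". Limits of random quantities are in probability. Convergence is *locally uniform* if the supremum of the error over each compact set tends to zero in probability.

**Assumption 1 (Gaussian features).** The feature vectors are independent $\mathcal N(0,I_p)$. Moreover, $\xi_s=\rho\xi_t+\sqrt{1-\rho^2}\,\xi_r$, where $\xi_t$ and $\xi_r$ are uniform on the unit sphere, independent of each other and of the features.

**Assumption 2 (Proportional limit).** We have $n_s/p\to\alpha_s>0$ and $n_t/p\to\alpha_t>0$.

**Assumption 3 (Loss).** The function $\widehat\ell:\mathbb R\to\mathbb R$ is convex. Let $L(v)=\sum_{i\le n_t}\ell(y_i;v_i)$, where the $y_i$ are independent copies of $Y$. There are constants $C_1,C_2>0$ such that whp, $\|u\|\le C_2\sqrt{n_t}$ whenever $u\in\partial L(v)$ and $\|v\|\le C_1\sqrt{n_t}$.

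**Assumption 4 (Regularity).** Any randomness in $\varphi$ is drawn afresh for each sample, independently of everything else, and $\mathbb EY^2<\infty$. The function $\widehat\varphi$ is continuous almost everywhere. For each compact interval $[c,C]$, there is a function $\Gamma$ with $\sup_{t\in[c,C]}\widehat\varphi(tx)^2\le\Gamma(x)$ for all $x$ and $\mathbb E\,\Gamma(S)^2<\infty$.

**Assumption 5 (Weights).** The matrix $\Lambda=\Sigma^\top\Sigma$ is independent of the teachers and the data. There are constants $0\le\mu_{\min}\le\mu_{\max}$ such that, for each $\epsilon>0$, its spectrum lies whp in $[\mu_{\min}-\epsilon,\mu_{\max}]$. Its empirical spectral distribution converges weakly to the law of a random variable $\mu\in[\mu_{\min},\mu_{\max}]$.

These are the hypotheses of [1], slightly weakened. In particular, [1] takes $C_1=C_2$ and requires the two smallest eigenvalues of $\Lambda$ to converge to $\mu_{\min}$. We have also written out two conventions that are tacit there: the loss is finite, and $\Lambda$ is independent of the teachers and the data.

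## III. Sharp Asymptotics of the Soft Transfer Formulation

The source and target limits are instances of one scalar problem, with parameters $\alpha>0$, $m\in\mathbb R$ and $\gamma\ge0$. For $\tau>0$ and $\sigma>-\mu_{\min}$, define

$$\mathcal M_y(v;\tau)=\min_{c\in\mathbb R}\Big\{\ell(y;c)+\frac{(c-v)^2}{2\tau}\Big\},\qquad T_1(\sigma)=\mathbb E\frac1{\mu+\sigma},\qquad T_2(\sigma)=\mathbb E\frac{\mu\sigma}{\mu+\sigma},$$

$$M(q,r,\tau)=\alpha\,\mathbb E\,\mathcal M_Y(qS+rH;\tau),\qquad Q(q,\sigma)=\frac{\gamma^2}2T_2(\sigma)+\frac{(q-m)^2}2\Big(\frac1{T_1(\sigma)}-\sigma\Big).$$

For $z=(q,r)\in\mathbb R\times[0,\infty)$, set

$$D(z,\sigma)=M(q,r,T_1(\sigma))+Q(q,\sigma)-\frac{\sigma r^2}2,\qquad F_0(z)=\sup_{\sigma>-\mu_{\min}}D(z,\sigma).$$

The scalar problem is

$$\min_{z\in\mathbb R\times[0,\infty)}F(z),\qquad F(z)=F_0(z)+\frac\lambda2|z|^2.\tag{3}$$

The *source problem* is (3) with $\alpha=\alpha_s$ and $\mu=\mu_{\min}=m=\gamma=0$. In that case $T_1(\sigma)=1/\sigma$ and $Q=0$. Replacing $\sigma$ by $\sigma/r$ gives the form printed in [1], where $\mathcal M_y(v;0)$ is read as $\ell(y;v)$ at $r=0$. Denote the minimizer by $(q_s^\star,r_s^\star)$.

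The *target problem* is (3) with $\mu$ and $\mu_{\min}$ from Assumption 5 and

$$\alpha=\alpha_t,\qquad m=\rho q_s^\star,\qquad\gamma^2=(1-\rho^2)(q_s^\star)^2+(r_s^\star)^2.\tag{4}$$

Denote its minimizer by $(q_t^\star,r_t^\star)$ and its value by $C_t^\star$.

**Theorem 1 (Soft transfer, Dhifallah and Lu).** *Let Assumptions 1–5 hold. If $\lambda>0$, each of the two scalar problems has exactly one minimizer. If $\lambda=0$, suppose that this is so. Then (1) and (2) have solutions whp, and*

$$\mathcal E_{\rm train}\to C_t^\star-\frac\lambda2\big((q_t^\star)^2+(r_t^\star)^2\big).\tag{5}$$

*If $(q_t^\star,r_t^\star)\ne(0,0)$, or if $\widehat\varphi$ is continuous at $0$, then also*

$$\mathcal E_{\rm test}\to\frac1{4^\upsilon}\,\mathbb E\Big[\big(\varphi(\nu_1)-\widehat\varphi(\nu_2)\big)^2\Big],\qquad(\nu_1,\nu_2)\sim\mathcal N\left(0,\begin{bmatrix}1&q_t^\star\\q_t^\star&(q_t^\star)^2+(r_t^\star)^2\end{bmatrix}\right).\tag{6}$$

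**Remark 1.** This is [1, Theorem 1], made precise in three places.

1. The statement in [1] refers to *the* optimal solutions of the scalar problems, and so presupposes existence and uniqueness. We prove both for $\lambda>0$, the case addressed by the strong convexity argument of [1]. For $\lambda=0$ we use nothing beyond this presupposition.
2. In [1], the minimization is restricted to $q\ge0$. This changes nothing when the minimizers satisfy the restriction. Otherwise it can give a wrong limit.
3. The proviso before (6) is absent from [1], but (6) can fail without it.

The Appendix gives counterexamples for the last two points.

## IV. Technical Details

We analyze a single learning task with a general quadratic penalty. We then apply the result twice, first to the source and then to the target.

### A. Technical Tool: Gordon's Inequality

**Theorem 2 (Gordon).** *Let $G\in\mathbb R^{n\times p}$, $g\in\mathbb R^p$ and $h\in\mathbb R^n$ have independent standard Gaussian entries. Let $P$ be an orthogonal projection, let $W\subset\mathbb R^p$ and $U\subset\mathbb R^n$ be nonempty compact sets, and let $\psi$ be continuous on $W\times U$. Put*

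$$X(w,u)=u^\top GPw+\psi(w,u),\qquad\widetilde X(w,u)=\|u\|\,g^\top Pw+\|Pw\|\,h^\top u+\psi(w,u).$$

*Then, for every $c\in\mathbb R$,*

$$\mathbb P\big(\min_W\max_UX<c\big)\le2\,\mathbb P\big(\min_W\max_U\widetilde X\le c\big),\tag{7}$$

$$\mathbb P\big(\max_U\min_WX>c\big)\le2\,\mathbb P\big(\max_U\min_W\widetilde X\ge c\big).\tag{8}$$

For $P=I$, inequality (7) is [5, Theorem II.1(i)], and (8) is (7) applied to $-X$ with the two variables exchanged. For general $P$, replace $P$ by the invertible matrix $P+\eta I$, change variables, and let $\eta\downarrow0$.

We also use three standard facts.

- A continuous convex-concave function on a product of compact convex sets has equal min-max and max-min values.
- If random convex functions on an open convex subset of $\mathbb R^k$ converge pointwise to a finite deterministic function, then they converge locally uniformly [14, Theorem II.1].
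- An $n\times p$ standard Gaussian matrix has operator norm at most $2(\sqrt n+\sqrt p)$ whp.

### B. A Single-Task Formulation

Let $A$ be an $n\times p$ standard Gaussian matrix, with $n/p\to\alpha>0$. Let $\xi$ be a unit vector, $b$ a vector, $\kappa$ a positive scalar, and $\Lambda\succeq0$ a matrix with the spectral properties in Assumption 5. These four objects may be random, but they are jointly independent of $A$ and of the label noise. Put

$$s=A\xi,\qquad y_i=\varphi(\kappa s_i),\qquad L(v)=\sum_{i=1}^n\ell(y_i;v_i).$$

We assume that $\kappa=1+O_{\mathbb P}(p^{-1/2})$. This factor is needed only because $\xi_s$ is not exactly a unit vector. We also assume that $e=b-m\xi$ satisfies

$$\xi^\top\chi(\Lambda)\xi\to\mathbb E\chi(\mu),\qquad\xi^\top\chi(\Lambda)e\to0,\qquad e^\top\chi(\Lambda)e\to\gamma^2\,\mathbb E\chi(\mu)\tag{9}$$

for every function $\chi$ that is continuous near $[\mu_{\min},\mu_{\max}]$. The cost to be minimized is

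$$f(w)=f_0(w)+\frac\lambda2\|w\|^2,\qquad f_0(w)=\frac1pL(Aw)+\frac12\|w-b\|_\Lambda^2,$$

where $\|x\|_\Lambda^2=x^\top\Lambda x$. Finally, let $P=I-\xi\xi^\top$ and $z(w)=(\xi^\top w,\|Pw\|)$, so that $|z(w)|=\|w\|$.

The first lemma collects what we need from the loss.

**Lemma 1 (Loss Function).**

*(a) For each $R>0$ there is a constant $K(R)$ such that whp, $\|u\|\le K(R)\sqrt p$ whenever $u\in\partial L(v)$ and $\|v\|\le R\sqrt p$.*

*(b) The expectations $\mathbb E\,\ell(Y;qS+rH)$ and $M(q,r,\tau)$ are finite. The function $M$ is convex, and it is nondecreasing in $r\ge0$. If $h\sim\mathcal N(0,I_n)$ is independent of everything else, then, locally uniformly on $\mathbb R^2\times(0,\infty)$,*

$$\frac1p\sum_{i=1}^n\mathcal M_{y_i}(qs_i+rh_i;\tau)\to M(q,r,\tau).$$

*Proof.* Suppose first that $\kappa=1$. Fix an integer $k$ such that $n'=n_t(kp)$ satisfies $n'\ge n$ and $C_1\sqrt{n'}\ge R\sqrt p$ for large $p$. Append $n'-n$ independent labels, pad $v$ with zeros, and apply Assumption 3. This proves (a).

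Let $\ell'$ be the right derivative in the second argument, and let $V$ be any square-integrable variable defined jointly with $Y$. Apply (a) to $n$ independent copies of $(Y,V)$. The law of large numbers then forces $\mathbb E\,\ell'(Y;V)^2<\infty$. Take $V_0=Y$ in regression and $V_0=0$ in classification, so that $\ell(Y;V_0)=\widehat\ell(0)$. By convexity,

$$\widehat\ell(0)+\ell'(Y;V_0)(V-V_0)-\frac\tau2\ell'(Y;V_0)^2\le\mathcal M_Y(V;\tau)\le\ell(Y;V)\le\widehat\ell(0)+\ell'(Y;V)(V-V_0).$$

Both ends are integrable, which proves finiteness.

The envelope is jointly convex in $(v,\tau)$, since it is a partial minimum of a jointly convex function. Hence $M$ is convex, and the law of large numbers holds locally uniformly. As $M$ is also even in $r$, it is nondecreasing for $r\ge0$.

For general $\kappa$, condition on $\kappa$. The law of $(\kappa s,y,h)$ has a density with respect to its law at $\kappa=1$, and this density has second moment $(1-(\kappa^2-1)^2)^{-n/2}=O_{\mathbb P}(1)$. By the Cauchy–Schwarz inequality, events of vanishing probability keep that property. Thus (a) holds, and (b) holds with $\kappa s$ in place of $s$. Local uniformity lets us replace $q$ by $q/\kappa$. ∎

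We also record a bound on $F_0$. Both $T_2(\sigma)$ and $1/T_1(\sigma)-\sigma$ are at most $\mathbb E\mu$, the latter by Jensen's inequality. Therefore

$$F_0(q,r)\le\alpha\,\mathbb E\,\ell(Y;qS+rH)+\frac{\gamma^2+(q-m)^2}2\,\mathbb E\mu+\frac{\mu_{\min}}2r^2.\tag{10}$$

As $\sigma\to\infty$, both quantities tend to $\mathbb E\mu$, and the envelope increases to $\ell$. So (10) is an equality at $r=0$. Its right side is finite and convex on $\mathbb R^2$, hence continuous. It follows that $F_0$ is finite and that

$$\limsup_{r\downarrow0}F_0(q,r)\le F_0(q,0).\tag{11}$$

Being a supremum of continuous functions, $F_0$ is also lower semicontinuous.

### C. Precise Analysis of the Single-Task Formulation

#### 1) Splitting the Auxiliary Objective

Let $L^*$ be the convex conjugate of $L$, and set

$$X(w,u)=\frac1p\big[u^\top Aw-L^*(u)\big]+\frac12\|w-b\|_\Lambda^2.$$

For $R>0$, let $U_R$ be the set of vectors $u$ such that $\|u\|\le K(R)\sqrt p$ and each $u_i$ is a subgradient of $\ell(y_i;\cdot)$ at some point of $[-R\sqrt p,R\sqrt p]$. This set is the intersection of a ball and a compact box. The function $L^*$ is continuous on it, because each summand is finite, convex and lower semicontinuous on an interval.

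We work on the event of Lemma 1(a), which depends only on the labels. There $U_R$ contains $\partial L(v)$ for every $\|v\|\le R\sqrt p$. Consequently $f_0(w)\ge\max_{U_R}X(w,\cdot)$, with equality if $\|Aw\|\le R\sqrt p$.

We may write $A=s\xi^\top+GP$, where $G$ is standard Gaussian and independent of $(s,y,\xi,b,\kappa,\Lambda)$. We apply Theorem 2 conditionally on these variables, after scaling by $p$. With

$$(q,r)=z(w),\qquad v=qs+rh,\qquad\beta=\|u\|/\sqrt p,\qquad\bar g=Pg/\sqrt p,$$

the auxiliary objective is

$$\widetilde X(w,u)=\frac1p\big[u^\top v-L^*(u)\big]+\frac12\|w-b\|_\Lambda^2+\beta\,\bar g^\top w.$$

Take any $\sigma>-\mu_{\min}$ and put $\tau=T_1(\sigma)$. Adding and subtracting $\tau\beta^2/2$ and $\sigma r^2/2$ gives

$$\widetilde X=\underbrace{\frac1p\Big[u^\top v-L^*(u)-\frac\tau2\|u\|^2\Big]}_{J_1}+\underbrace{\frac12\|w-b\|_\Lambda^2+\frac\sigma2\|Pw\|^2+\beta\,\bar g^\top w+\frac\tau2\beta^2}_{J_2}-\frac{\sigma r^2}2.\tag{12}$$

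The choice $\tau=T_1(\sigma)$ makes the limiting minimum of $J_2$ independent of $\beta$. This is what decouples the two parts.

**Lemma 2 (Limits of the Two Parts).** *Locally uniformly in $(q,r,\beta)$ and $\sigma>-\mu_{\min}$,*

$$\max_{u\in\mathbb R^n}J_1\to M(q,r,T_1(\sigma)),\qquad\min_{w:\ \xi^\top w=q}J_2\to Q(q,\sigma).$$

*The maximum is attained at $u=(v-v')/\tau\in\partial L(v')$, where $v'$ minimizes $L(\cdot)+\|\cdot-v\|^2/(2\tau)$.*

*Proof.* By the Fenchel–Young inequality,

$$pJ_1\le L(v')+u^\top(v-v')-\frac\tau2\|u\|^2\le L(v')+\frac{\|v-v'\|^2}{2\tau}=\sum_i\mathcal M_{y_i}(v_i;\tau),$$

with equality at the stated $u$. The first limit now follows from Lemma 1(b).

For the second, put $x=w-m\xi$, $d=q-m$, $N=(\Lambda+\sigma I)^{-1}$ and $\zeta=\Lambda e-\beta\bar g$. Whp $N$ is positive definite. The constraint reads $\xi^\top x=d$, and under it

$$J_2=\tfrac12x^\top N^{-1}x-\zeta^\top x+\tfrac12\big(e^\top\Lambda e-\sigma d^2+\tau\beta^2\big).$$

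Minimizing this quadratic on the hyperplane gives

$$\min J_2=\frac{(d-\xi^\top N\zeta)^2}{2\,\xi^\top N\xi}-\frac12\zeta^\top N\zeta+\frac12\big(e^\top\Lambda e-\sigma d^2+\tau\beta^2\big).$$

Chebyshev's inequality in $g$ shows that $\bar g^\top N\bar g\to\tau$, and that $\bar g^\top N\xi$ and $\bar g^\top N\Lambda e$ tend to zero. Together with (9), this yields

$$\xi^\top N\xi\to\tau,\qquad\xi^\top N\zeta\to0,\qquad e^\top\Lambda e-\zeta^\top N\zeta\to\gamma^2T_2(\sigma)-\tau\beta^2.$$

The terms in $\beta$ cancel, and the limit is $Q(q,\sigma)$. On compact parameter sets, these forms are whp Lipschitz with a fixed constant, because $\partial_\sigma N=-N^2$ is bounded there. The convergence is therefore locally uniform. ∎

#### 2) Matching Bounds on the Cost

**Proposition 1 (Two-Sided Bound).** *Let $\epsilon>0$.*

*(a) Fix $\sigma>-\mu_{\min}$ and $B>0$. Whp, $f_0(w)\ge D(z(w),\sigma)-\epsilon$ for all $\|w\|\le B$.*

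*(b) Fix $q\in\mathbb R$ and $r\ge0$. Whp, there is a vector $w$ with $\xi^\top w=q$, $\|Pw\|\le r+\epsilon$ and $f_0(w)\le F_0(q,r)+\epsilon$.*

*Proof.* (a) Given $w$ with $\|w\|\le B$, take $u$ to be the maximizer of $J_1$. We first check that it is admissible. For a suitable constant $R_0$, whp $\|v\|\le R_0\sqrt p$ for all such $w$. If $u_0\in\partial L(v)$, monotonicity of $\partial L$ gives $(u_0-u)^\top u\ge0$. Hence $\|u\|\le\|u_0\|\le K(R_0)\sqrt p$. Since $v'=v-\tau u$, we get $u\in U_R$ for $R=R_0+\tau K(R_0)$.

Now bound $J_2$ below by its minimum. By (12) and Lemma 2, uniformly over $\|w\|\le B$,

$$\max_{U_R}\widetilde X(w,\cdot)\ge D(z(w),\sigma)-o_{\mathbb P}(1).$$

Apply (7) to $X(w,u)-D(z(w),\sigma)$ with $c=-\epsilon$, and recall that $f_0\ge\max_{U_R}X$.

(b) By (11), we may assume that $r>0$. Let $W=\{w:\xi^\top w=q,\ \|Pw\|\le r\}$. Choose $R$ such that whp $\|Aw\|\le R\sqrt p$ on $W$. The function $X$ is convex-concave, so

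$$\min_Wf_0=\min_W\max_{U_R}X=\max_{U_R}\min_WX.$$

In view of (8), it suffices to find, for each $u\in U_R$, a point of $W$ at which $\widetilde X$ is small.

Given $u$ and $\sigma>0$, let $w_\sigma$ minimize $J_2$ subject to $\xi^\top w=q$. Its optimality condition is

$$(P\Lambda P+\sigma I)\,Pw_\sigma=P\Lambda(b-q\xi)-\beta\bar g.$$

Thus $w_\sigma$ is continuous in $\sigma$. Since $\beta\le K(R)$, there is a constant $C$ such that whp $\|Pw_\sigma\|\le C/\sigma$ for all $u$ and $\sigma$.

Fix $\eta>0$, and take the smallest $\sigma\ge\eta$ for which $r':=\|Pw_\sigma\|\le r$. Then $w_\sigma\in W$, and $\sigma$ lies in the fixed interval $[\eta,\eta+C/r]$. Moreover, either $r'=r$ or $\sigma=\eta$, so that $\sigma(r^2-r'^2)\le\eta r^2$.

Bound $J_1$ above by its maximum. By (12), Lemma 2 and the monotonicity of $M$ in $r$, uniformly over $u\in U_R$,

$$\widetilde X(w_\sigma,u)\le D\big((q,r'),\sigma\big)+o_{\mathbb P}(1)\le D\big((q,r),\sigma\big)+\frac{\eta r^2}2+o_{\mathbb P}(1)\le F_0(q,r)+\frac{\eta r^2}2+o_{\mathbb P}(1).$$

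Take $\eta=\epsilon/r^2$ and apply (8) with $c=F_0(q,r)+\epsilon$. ∎

#### 3) Locating the Minimizers

**Proposition 2 (Consistency).** *If $\lambda>0$, then $F$ has exactly one minimizer. For any $\lambda\ge0$ such that $F$ has exactly one minimizer $z^\star$, the cost $f$ attains its minimum whp, and*

$$\min f\to F(z^\star),\qquad\sup_{w\in\operatorname{argmin}f}|z(w)-z^\star|\to0.$$

*Proof.* Let $\mathcal K\subset\mathbb R\times[0,\infty)$ be compact, and let $c<c'<\min_{\mathcal K}F$. As $\sigma$ varies, the open sets $\{z:D(z,\sigma)+\lambda|z|^2/2>c'\}$ cover $\mathcal K$. Applying Proposition 1(a) to a finite subcover shows that

$$\text{whp,}\quad f(w)>c\ \text{ whenever }z(w)\in\mathcal K.\tag{13}$$

Suppose that $\lambda>0$. Since $Q\ge0$ for $\sigma>0$, the choice $\sigma=\lambda/2$ gives $F(z)\ge M(q,r,T_1(\lambda/2))+\lambda|z|^2/4$. A finite convex function has an affine minorant, so $F$ is coercive. Being lower semicontinuous, it has a minimizer.

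Let $z_1$ and $z_2$ be minimizers, and let $\bar w$ be the midpoint of the two vectors that Proposition 1(b) provides for them. By the convexity of $f_0$ and of $\|P\cdot\|$, whp

$$f(\bar w)\le\frac{F_0(z_1)+F_0(z_2)}2+\frac\lambda2\Big|\frac{z_1+z_2}2\Big|^2+O(\epsilon)=\min F-\frac\lambda8|z_1-z_2|^2+O(\epsilon).$$

On the other hand, (13) gives $f(\bar w)>\min F-\epsilon$ whp. As $\epsilon$ is arbitrary, $z_1=z_2$.

Now let $\lambda\ge0$, and let $z^\star=(q^\star,r^\star)$ be the unique minimizer. For $\delta>0$, put

$$\mathcal R=[q^\star-\delta,q^\star+\delta]\times[0,r^\star+\delta],\qquad\mathcal K=\{z\in\mathcal R:|z-z^\star|\ge\delta\}.$$

Take any $c$ with $F(z^\star)<c<\min_{\mathcal K}F$. By Proposition 1(b), whp $f<c$ at an interior point of the cylinder $\{w:z(w)\in\mathcal R\}$. By (13), whp $f>c$ wherever $z(w)\in\mathcal K$, and this includes the boundary of the cylinder. Convexity then gives $f>c$ outside the cylinder as well.

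So $f$ attains its minimum, this minimum is below $c$, and every minimizer satisfies $|z(w)-z^\star|<\delta$. Finally, (13) applied to $\mathcal R$ gives $\min f>F(z^\star)-\epsilon$ whp. Since $c$ can be arbitrarily close to $F(z^\star)$, the proof is complete. ∎

### D. From the Source Task to the Target Task

The source formulation (1) is a single-task formulation with $\Lambda=0$, $b=0$, $\kappa=\|\xi_s\|$ and $\xi=\bar\xi_s:=\xi_s/\|\xi_s\|$. Condition (9) is trivial, and

$$\kappa^2=1+2\rho\sqrt{1-\rho^2}\,\xi_t^\top\xi_r=1+O_{\mathbb P}(p^{-1/2}).$$

Proposition 2 therefore gives, uniformly over the solutions of (1),

$$\bar\xi_s^\top\widehat w_s\to q_s^\star,\qquad\|\widehat w_s\|^2\to(q_s^\star)^2+(r_s^\star)^2.\tag{14}$$

On the event of vanishing probability that (1) has no solution, set $\widehat w_s=0$.

**Lemma 3 (Rotational Invariance).** *Let $\Lambda$ be as in Assumption 5. Then (9) holds for $\xi=\xi_t$ and $b=\widehat w_s$, with $m$ and $\gamma$ given by (4).*

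*Proof.* The solution set of (1) is convex. By (14) and the parallelogram law, its diameter tends to zero. It thus suffices to treat the solution of least norm.

Given $\xi_s$ and the source data, the component of $\xi_t$ orthogonal to $\xi_s$ is isotropic in $\xi_s^\perp$ and has norm at most one. Its inner product with $\widehat w_s$ has conditional second moment at most $\|\widehat w_s\|^2/(p-1)$. Since $\xi_t^\top\bar\xi_s\to\rho$, we obtain $\xi_t^\top\widehat w_s\to\rho q_s^\star=m$. For $e=\widehat w_s-m\xi_t$, it follows that

$$\xi_t^\top e\to0,\qquad\|e\|^2\to\gamma^2.$$

Apply a fixed rotation to both teachers and to all source features. This preserves their joint law and the labels, and it rotates $\widehat w_s$. Hence each $x\in\{\xi_t,\ e,\ \xi_t+e\}$ has a rotationally invariant law and is independent of $\Lambda$. For an independent standard Gaussian vector $g$, we therefore have

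$$x^\top\chi(\Lambda)x\ \overset{d}{=}\ \|x\|^2\,\frac{g^\top\chi(\Lambda)g}{\|g\|^2}.$$

By Chebyshev's inequality and Assumption 5, the ratio tends to $\mathbb E\chi(\mu)$. The three values of $\|x\|^2$ tend to $1$, $\gamma^2$ and $1+\gamma^2$. Polarization gives (9). ∎

### E. The Training and Generalization Errors

*Proof of Theorem 1.* By Lemma 3, the target formulation (2) is a single-task formulation with $\kappa=1$. Proposition 2, applied to each task, gives the assertions on existence and uniqueness. For the target task it also gives

$$f(\widehat w_t)\to C_t^\star,\qquad z(\widehat w_t)\to z_t^\star:=(q_t^\star,r_t^\star).$$

Since $\mathcal E_{\rm train}=f(\widehat w_t)-\frac\lambda2|z(\widehat w_t)|^2$, this proves (5).

Next, $\mathcal E_{\rm test}=4^{-\upsilon}\mathcal G(z(\widehat w_t))$, where $\mathcal G(q,r)=\mathbb E[(Y-\widehat\varphi(qS+rH))^2]$. It remains to show that $\mathcal G$ is continuous at $z_t^\star$. Under either condition of the theorem, $q_t^\star S+r_t^\star H$ is almost surely a continuity point of $\widehat\varphi$. So $\widehat\varphi(qS+rH)\to\widehat\varphi(q_t^\star S+r_t^\star H)$ almost surely as $(q,r)\to z_t^\star$. Assumption 4 bounds the fourth moments of these variables, so the convergence also holds in $L^2$. This proves (6). ∎

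## V. Conclusion

We derived the soft transfer theorem of Dhifallah and Lu from the splitting identity (12). A proximal step gives the lower bound on the training cost, and a ridge solution gives the upper bound. Convexity of the original cost then locates its minimizers. The same argument covers both tasks, and rotational invariance links them.

## VI. Appendix: Two Counterexamples

These examples justify Remark 1 and play no part in the proof. Both use a classification loss, $\Sigma=0$ and $\lambda=1$, and both satisfy the assumptions of [1]. We write $\alpha=\alpha_t$ and $n=n_t$.

### A. The Sign of the Overlap

Let $\varphi$, $\widehat\varphi$ and $\widehat\ell$ all be the identity. Then $\widehat w_t=-p^{-1}\sum_iy_{t,i}a_{t,i}$, and

$$\mathcal E_{\rm train}=-\|\widehat w_t\|^2\to-\alpha^2-\alpha.$$

The scalar cost is $F(q,r)=\alpha q-\sqrt\alpha\,r+(q^2+r^2)/2$. Its minimizer $(-\alpha,\sqrt\alpha)$ gives this limit through (5). Under the restriction $q\ge0$, the minimizer would be $(0,\sqrt\alpha)$, which gives the wrong value $-\alpha$.

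### B. A Vanishing Estimator

Let $\varphi\equiv1$, $\widehat\ell(x)=\max(x,2x)$ and $\widehat\varphi(x)=\mathbf 1\{x\ne0\}$. Then $4\mathcal E_{\rm test}=\mathbf 1\{\widehat w_t=0\}$. By homogeneity of the loss, $\widehat w_t=0$ exactly when

$$\min_{\|w\|=1}\ \max_{u\in[1,2]^n}u^\top Aw\ge0.$$

This fails almost surely if $n\le p$, since one can then solve $Aw=-\mathbf 1$. By (7), it holds whp if $\alpha>8\pi$, because the auxiliary value is at least

$$\sum_i\max(h_i,2h_i)-2\sqrt n\,\|g\|=n\Big(\frac1{\sqrt{2\pi}}-\frac2{\sqrt\alpha}+o_{\mathbb P}(1)\Big).$$

Suppose that (6) held without its proviso. Then $\mathbb P(\widehat w_t=0)$ would converge to a number $\theta(\alpha)\in\{0,1\}$ along every sequence with $n/p\to\alpha$. By a diagonal argument, a limit that holds along all such sequences is continuous in $\alpha$. This is impossible, because $\theta=0$ on $(0,1)$ and $\theta=1$ on $(8\pi,\infty)$.
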